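# Counting the Non-Quadratic Steps of the SQCQP Method for Convex Minimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The known quadratic rate of the Sequential Quadratically Constrained Quadratic Programming (SQCQP) method depends on a Hoffman constant of the multiplier system. We ask how many iterations can violate Newton's quadratic estimate when its constant may not depend on that quantity. We treat convex programs with $n$ variables, $m$ constraints and Lipschitz Hessians, whose approximate multipliers are bounded and make the Hessian of the Lagrangian uniformly positive definite. With $r=\min\{m,n+1\}$, the answer is $O(mr\log 2r)$ for all starting points in a ball whose radius is also free of Hoffman constants. The bound is sharp up to the logarithm: for $n\ge2$ and $m\ge4$, there are strongly convex problems on which the method takes $\Omega(mr)$ consecutive steps of order only $3/2$. Given bounds on the constraint derivatives, one additional linear solve per iteration lowers the count to $O(m)$.

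## 1 Introduction

This paper concerns the local behavior of the SQCQP method, which replaces the objective and every constraint of a convex program by its second-order Taylor polynomial. Fukushima, Luo and Tseng [5] proved that the method converges quadratically without linear independence of the active gradients or strict complementarity. Their proof uses Hoffman's error bound [6] for the linear system that defines the multipliers. The constant in that bound is discontinuous in the data, and can be arbitrarily large even for strongly convex problems with a fixed Slater margin. For such a problem the theorem says that convergence is eventually quadratic, but not how much is lost beforehand.

We measure the loss as follows. Let $e_k$ be the distance from the $k$th iterate to the solution. Let $C$ be the usual Newton constant, a Lipschitz constant for the Hessian of the Lagrangian divided by a lower bound on its eigenvalues. Call iteration $k$ *slow* if $e_{k+1}>Ce_k^2$. Is the number of slow iterations bounded in terms of the size of the problem alone?

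We obtain three results under Assumption 1 below, which holds, for example, if the Hessians are Lipschitz, the objective is strongly convex and a Slater point exists. Put $r:=\min\{m,n+1\}$.

1. From any point in a ball about the solution, whose radius depends only on the constants in Assumption 1, at most $200\,mr\log_2 2r$ iterations are slow. Accuracy $\varepsilon$ is therefore reached in $\log_2\log_2(1/\varepsilon)+O(mr\log 2r)$ iterations (Theorem 3.1).
2. For $n\ge2$ and $m\ge4$, at least $mr/30$ consecutive iterations can be slow, with all constants in Assumption 1 absolute (Theorem 4.1). For fixed $n\ge2$, the worst case is thus $\Theta(m)$.
3. If the constraint gradients and Hessians are also bounded, a least-squares correction leaves at most $22m+14$ slow iterations (Theorem 5.1).

The upper bound rests on two observations. A slow iteration at distance $e$ requires some column submatrix of the multiplier system to have its least singular value roughly between $e^5$ and $e^{1/2}$. There are exponentially many submatrices, but algebraic relations among them confine these singular values to polynomially many such intervals.

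The earlier local results are of two kinds. Convergence of order $3/2$ was shown for minimax problems by Polak, Mayne and Higgins [8] and by Polak, Qi and Sun [9], and for degenerate nonlinear programs by Anitescu [1]. An estimate of this order needs no Hoffman constant, but its iteration bound has leading term $1.71\log_2\log_2(1/\varepsilon)$. Quadratic convergence was shown in [5], and in the primal-dual sense by Fernández and Solodov [4] under linear independence and strict complementarity. There the constants depend on the conditioning of the constraints. Doikov and Nesterov [2] give global rates for related schemes. To our knowledge, no bound of the form $\log_2\log_2(1/\varepsilon)+\psi(m,n)$ was known.

Several of our tools have precedents. Hoffman constants are expressed through submatrices in [7], and Lemma 3.1 is an approximate form of conformal decomposition [11]. Counting the scales at which an algorithm can be delayed goes back to Vavasis and Ye [13], and to a lemma of Goemans used by Radzik [10]. Lemma 3.3 counts sums of products, in the manner of Shoup and Smolensky [12]. The correction in Section 5 combines active-set estimation [3] with stabilization [14].

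In what follows, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_1$ is the $\ell_1$ norm, and $[\cdot]_+$ is the componentwise positive part. For a matrix $D$, the submatrix with columns in $\mathcal I$ is $D_{\mathcal I}$.

## 2 Algorithm Description

Let $x^*$ be an optimal solution of

$$\text{minimize } f(x)\quad\text{subject to } c_i(x)\le0,\quad i=1,\dots,m, \tag{2.1}$$

where $f,c_i:\Re^n\to\Re$ are convex and twice continuously differentiable. Write $g,g_i$ for their gradients, $G,G_i$ for their Hessians, and $H(x,v):=G(x)+\sum_iv_iG_i(x)$. Define

$$A:=\begin{pmatrix}g_1(x^*)&\cdots&g_m(x^*)\\ c_1(x^*)&\cdots&c_m(x^*)\end{pmatrix},\qquad b:=\begin{pmatrix}-g(x^*)\\0\end{pmatrix}.$$

The set of Lagrange multiplier vectors is $V^*:=\{v\ge0\mid Av=b\}$.

**Assumption 1** *The set $V^*$ is nonempty, and there are positive constants $R,\eta,L,\rho,\mu,M$ such that the following hold for $X:=\{x\mid\|x-x^*\|\le R\}$ and $V:=\{v\ge0\mid\|Av-b\|\le\eta\}$.*

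(a) *$G,G_1,\dots,G_m$ are Lipschitz continuous on $X$ with constant $L$.*

(b) *$1+\|v\|_1\le\rho$ for all $v\in V$.*

(c) *$\mu I\preceq H(x,v)\preceq MI$ for all $x\in X$ and $v\in V$.*

If $c_i(\bar x)\le-\nu<0$ for all $i$, then convexity gives $-\nu\|v\|_1\ge(Av)^T(\bar x-x^*,1)$ for $v\ge0$. So (b) holds with $\rho=1+(\|g(x^*)\|+\eta)(1+\|\bar x-x^*\|)/\nu$. If also $G\succeq\mu I$ on $X$, every $\eta$ is admissible. More generally, $V$ shrinks to $V^*$ as $\eta\to0$, so every problem satisfying the local assumptions of [5] satisfies Assumption 1 with some constants.

We put
$$C:=\rho L/\mu .$$
*Except in Section 4, the constants in $O(\cdot)$ and the thresholds in "sufficiently small" depend only on $R,\eta,L,\rho,\mu,M$.* They do not otherwise depend on $A$, $m$ or $n$.

**SQCQP Method (local form).** Given $x=x^k$, let $d$ solve

$$\begin{array}{ll}\text{minimize}& g(x)^Td+\frac12d^TG(x)d\\ \text{subject to}& c_i(x)+g_i(x)^Td+\frac12d^TG_i(x)d\le0,\quad i=1,\dots,m,\end{array} \tag{2.2}$$

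and set $x^{k+1}:=x+d$.

When discussing one iteration, we write $e:=\|x-x^*\|$ and $y:=x+d-x^*$. Let $q_0(z),q_1(z),\dots,q_m(z)$ be the second-order Taylor polynomials of $f,c_1,\dots,c_m$ at $x$, evaluated at $x^*+z$. Put $Q(z,w):=q_0(z)+\sum_iw_iq_i(z)$. For $x\in X$, $w\in V$ and $i\ge1$, Assumption 1 gives

$$\begin{gathered}|q_i(0)-c_i(x^*)|\le\tfrac16Le^3,\qquad\|\nabla q_i(0)-g_i(x^*)\|\le\tfrac12Le^2,\\ \Big\|\nabla_zQ(0,w)-g(x^*)-\sum_iw_ig_i(x^*)\Big\|\le\tfrac12\rho Le^2.\end{gathered} \tag{2.3}$$

Our first lemma compares the multiplier of the subproblem with an arbitrary approximate multiplier.

**Lemma 2.1** *If $e$ is sufficiently small, then (2.2) has a unique optimal solution $d$ and at least one Lagrange multiplier vector. Each such vector $v$ lies in $V$ and satisfies, for all $w\in V$,*

$$\mu\|y\|^2\le(v-w)^Tc(x^*)+\tfrac16Le^3\|v-w\|_1+\big(\|Aw-b\|+\tfrac12\rho Le^2\big)\|y\|. \tag{2.4}$$

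*Moreover,*

$$\|y\|\le\sqrt C\,e^{3/2},\qquad\|Av-b\|\le M\|y\|+\rho Le^2. \tag{2.5}$$

**Proof.** The function $w\mapsto\min_zQ(z,w)$ is differentiable near the compact convex set $V$. Maximizing it over $V$ yields a saddle point of $Q$ on $\Re^n\times V$. Let $(y,v)$ be any such saddle point. For $w\in V$, strong convexity gives

$$Q(0,w)+\nabla_zQ(0,w)^Ty+\tfrac\mu2\|y\|^2\le Q(y,w)\le Q(y,v)\le Q(0,v)-\tfrac\mu2\|y\|^2.$$

Together with (2.3), this proves (2.4). Taking $w\in V^*$, we get

$$\mu\|y\|^2+|v^Tc(x^*)|\le\tfrac13\rho Le^3+\tfrac12\rho Le^2\|y\|.$$

For $Ce\le1$ this forces $\|y\|\le\sqrt Ce^{3/2}\le e$, and hence $|v^Tc(x^*)|\le\rho Le^3$. Also,

$$\nabla_zQ(0,v)=-H(x,v)y. \tag{2.6}$$

These facts and (2.3) give the second inequality in (2.5) when $e\le\frac12$.

Thus $\|Av-b\|<\eta$ for small $e$, and $V$ coincides with the nonnegative orthant near $v$. Since $v$ maximizes $Q(y,\cdot)$ over $V$, we obtain $q_i(y)\le0$ and $v_iq_i(y)=0$ for all $i\ge1$. So $d=x^*+y-x$ and $v$ satisfy the KKT conditions of (2.2). The solution is unique because $Q(\cdot,v)$ is strongly convex.

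Finally, any multiplier of (2.2) that lies in $V$ forms a saddle point with $y$, and so has residual less than $\eta$. The multiplier set is convex and meets $V$, so it is contained in $V$. □

In particular, for sufficiently small $e_0$ the method is well defined and

$$e_0\le\tfrac14,\qquad e_{k+1}\le e_k^{4/3}\quad\text{for all }k. \tag{2.7}$$

The safeguards of [5] do not bring Hoffman constants back. Let $F:=f+\pi\sum_i[c_i]_+$ with $\pi\ge\max_iv_i$. Then

$$q_0(y)=Q(y,v)\le F(x)-\tfrac\mu2\|d\|^2,\qquad F(x+d)\le q_0(y)+\tfrac16(1+m\pi)L\|d\|^3.$$

So the line search of [5] with parameter $\sigma$ accepts the unit step once $(1+m\pi)L\|d\|\le3(1-\sigma)\mu$, and its penalty parameter is bounded in terms of $\rho$ and the user's parameters. The second switching rule in [5, Section 2] retains all quadratic terms once $\max_ic_i(x)$ is below a threshold determined by its parameters, the Slater margin and the curvature of the constraints.

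## 3 An Upper Bound on the Number of Slow Iterations

For nonempty $\mathcal I\subseteq\{1,\dots,m\}$, let

$$s(\mathcal I):=\min\{\|A_{\mathcal I}u\|\mid\|u\|_1=1\},$$

and let $\Sigma$ be the set of all these numbers. We first show that a gap in $\Sigma$ can take the place of a bound on the Hoffman constant.

**Lemma 3.1** *Suppose that $0<\alpha<\beta$ and $\Sigma\cap(\alpha,\beta)=\emptyset$. For any $v\ge0$ and $v^*\in V^*$ there is a $w\ge0$ such that*

$$\|Aw-b\|\le2m\alpha\|v-v^*\|_1,\qquad\beta\|w-v\|_1\le\|Av-b\|+2m\alpha\|v-v^*\|_1.$$

**Proof.** Let $\tilde A$ be obtained from $A$ by negating the columns with $v_i^*<v_i$. This does not change $\Sigma$. We claim that, for each $h\ge0$ with at most $k$ nonzero entries, there is a $z$ with

$$0\le z\le h,\qquad\|\tilde A(h-z)\|\le2k\alpha\|h\|_1,\qquad\beta\|z\|_1\le\|\tilde Ah\|+2k\alpha\|h\|_1.$$

We use induction on $k$, the case $h=0$ being trivial. Let $\mathcal I$ be the support of $h$. If $s(\mathcal I)\ge\beta$, take $z=h$. Otherwise there is a $u$ supported in $\mathcal I$ with $\|u\|_1=1$ and $\|\tilde Au\|\le\alpha$.

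Suppose that the nonzero entries of $u$ have one sign, say $u\ge0$. Let $h':=h-tu$, with $t$ as large as possible subject to $h'\ge0$. Then $h'\le h$ has smaller support, and $\|\tilde A(h-h')\|\le\alpha\|h\|_1$. The vector $z$ obtained for $h'$ therefore serves for $h$.

Suppose instead that $u$ has entries of both signs. The line through $h$ in direction $u$ leaves the orthant at points $h^1,h^2$ of smaller support. Write $h=\lambda_1h^1+\lambda_2h^2$ as a convex combination. Then $\sum_j\lambda_j\|h^j\|_1=\|h\|_1$, and

$$\sum_j\lambda_j\|\tilde Ah^j\|\le\|\tilde Ah\|+\alpha\sum_j\lambda_j\|h^j-h\|_1\le\|\tilde Ah\|+2\alpha\|h\|_1.$$

So the same combination of the vectors obtained for $h^1$ and $h^2$ serves for $h$. This proves the claim.

Apply it with $h_i=|v_i^*-v_i|$, and obtain $w_i$ by moving from $v_i$ toward $v_i^*$ by the amount $z_i$. Then $w\ge0$, $\tilde Ah=b-Av$ and $\tilde A(h-z)=b-Aw$. □

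**Lemma 3.2** *If $e>0$ is sufficiently small and $\Sigma\cap(e^5/m,\,e^{1/2})=\emptyset$, then*

$$\|y\|\le\tfrac12Ce^2+O(e^{5/2})\le Ce^2.$$

**Proof.** We may assume that $\|y\|\ge\frac12Ce^2$. Apply Lemma 3.1 to a multiplier $v$ of (2.2), noting that $\|v-v^*\|_1\le2\rho$. By (2.5), the resulting $w$ satisfies

$$\|Aw-b\|\le4\rho e^5,\qquad\|v-w\|_1=O(e^{-1/2}\|y\|).$$

In particular $w\in V$. Since $-w^Tc(x^*)$ is at most $\|Aw-b\|$, we also have

$$(v-w)^Tc(x^*)\le-w^Tc(x^*)\le4\rho e^5=O(e^3\|y\|).$$

Substituting in (2.4) and dividing by $\|y\|$ gives $\mu\|y\|\le\frac12\rho Le^2+O(e^{5/2})$. □

The set $\Sigma$ can have exponentially many elements. The next lemma, which holds for an arbitrary real matrix, shows that few of them can be widely separated.

**Lemma 3.3** *Let $1\le r\le m$ be an integer with $\operatorname{rank}A\le r$. If positive numbers $s_1,\dots,s_\ell\in\Sigma$ satisfy $s_1\le1/(2r)$ and $s_{j+1}\le s_j^6$ for $j<\ell$, then $\ell<13\,mr\log_22r$.*

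**Proof.** Write $A^TA=Z^TZ$ with $Z\in\Re^{r\times m}$, and put $N:=mr$ and $\Gamma(\mathcal I):=Z_{\mathcal I}^TZ_{\mathcal I}$. Let $s_j=s(\mathcal I_j)$. Since $s_j>0$, we have $|\mathcal I_j|\le r$. Define

$$\theta_j:=\frac1{\operatorname{tr}\Gamma(\mathcal I_j)^{-1}}=\frac{\det\Gamma(\mathcal I_j)}{\sum_{i\in\mathcal I_j}\det\Gamma(\mathcal I_j\setminus\{i\})}=:\frac{P_j(Z)}{\tilde P_j(Z)},$$

where an empty determinant equals 1. Both $P_j$ and $\tilde P_j$ are integer polynomials in the $N$ entries of $Z$, of degree at most $2r$. The absolute values of the coefficients of each sum to at most $r!\,r^r\le r^{2r}$.

The least eigenvalue of $\Gamma(\mathcal I_j)$ lies in $[s_j^2,rs_j^2]$. Hence $s_j^2/r\le\theta_j\le rs_j^2$, and so $s_j^3\le\theta_j\le s_j$. It follows that $\theta_1\le\frac12$ and $\theta_{j+1}\le\theta_j^2$. By induction,

$$\theta_j\le\tfrac12\,\theta_1\cdots\theta_{j-1}. \tag{3.1}$$

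For $S\subseteq\{1,\dots,\ell\}$, consider the polynomial $P_S:=\prod_{j\in S}P_j\prod_{j\notin S}\tilde P_j$. Its value at $Z$ is $\prod_{j\in S}\theta_j$ times a positive number independent of $S$. If the largest element of the symmetric difference of $S$ and $S'$ belongs to $S$, then (3.1) gives $P_S(Z)\le\frac12P_{S'}(Z)$. Thus each of the $2^\ell$ positive numbers $P_S(Z)$ exceeds the sum of all smaller ones.

Consequently, the $2^{2^\ell}$ sums $\sum_{S\in\mathcal F}P_S$, as $\mathcal F$ ranges over all families of subsets, take distinct values at $Z$. They are therefore distinct polynomials. Each has degree at most $2r\ell$ and integer coefficients of absolute value at most $T:=2^\ell r^{2r\ell}$. Counting such polynomials and taking logarithms, we obtain

$$2^\ell\le\binom{2r\ell+N}{N}\log_2(4T)\le3r^2\ell\binom{2r\ell+N}{N}.$$

Suppose that $\lambda:=\ell/N\ge13\log_22r$. The binomial coefficient is at most $(\exp(1)(2r\lambda+1))^N\le(9r\lambda)^N$, and $3r^2\ell\le(4r^2\lambda)^N$. Hence $2^\lambda\le36r^3\lambda^2$. At $\lambda=13\log_22r$ the left side is $8192r^{13}$ and the right side is at most $6084r^5$. Since $2^\lambda/\lambda^2$ increases beyond that point, this is a contradiction. □

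We now combine these lemmas.

**Theorem 3.1** *Let Assumption 1 hold, and put $r:=\min\{m,n+1\}$. There is an $\bar e>0$, depending only on $R,\eta,L,\rho,\mu,M$, such that the following holds whenever $e_0\le\bar e$. The SQCQP method is well defined, and*

$$e_{k+1}\le Ce_k^2$$

*for all but at most $200\,mr\log_22r$ indices $k$. For $0<\varepsilon\le\frac12$, we have $e_k\le\varepsilon$ as soon as*

$$k\ge\log_2\log_2(1/\varepsilon)+100\,mr\log_22r.$$

**Proof.** Choose $\bar e$ so that (2.7) and Lemma 3.2 apply. By (2.7), $e_k>1/(4m^2)$ implies $(4/3)^k<1+\log_2m\le m$. This holds for at most $3m$ indices.

Consider any other slow index $k$. Then $e_k>0$, and Lemma 3.2 provides an $s^{(k)}\in\Sigma$ with

$$e_k^6<s^{(k)}<e_k^{1/2}\le1/(2r).$$

If $k'\ge k+15$ is another such index, then $(4/3)^{15}>72$ gives

$$s^{(k')}<e_{k'}^{1/2}\le e_k^{36}<(s^{(k)})^6.$$

Applying Lemma 3.3 to every fifteenth of these indices shows that there are at most $195\,mr\log_22r$ of them. The first assertion follows.

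For the second, put $a_k:=\log_2(1/(Ce_k))$ and decrease $\bar e$ so that $a_0\ge1+|\log_2C|$. We have $a_{k+1}\ge\frac32a_k$ by (2.5), and $a_{k+1}\ge2a_k$ unless $k$ is slow. If $K$ indices are slow, then $a_k\ge2^k(3/4)^Ka_0$. Thus $\log_2(1/e_k)\ge2^k(3/4)^K$ whenever the right side is at least 1. It remains to note that $\log_2(4/3)<\frac12$. □

## 4 A Lower Bound

We now show that the product $mr$ cannot be avoided. The example has $N$ pairs of constraints, each of which delays the method once in each of $p$ coordinate directions. In this section the constants in $O(\cdot)$ are absolute.

Let $n\ge2$ and $m\ge4$, and put

$$p:=\min\{n-1,\lfloor m/2\rfloor-1\},\qquad N:=\lfloor(m-1-p)/2\rfloor,\qquad K:=pN.$$

Then $r/5\le p\le r$ and $N\ge m/6$, so $K\ge mr/30$. Given $0<\tau_0\le1/100$, define

$$\tau_k:=\tau_{k-1}^{3/2}/(12p)\quad(1\le k\le K),\qquad\tau_k:=\tau_{k-1}^2\quad(k>K).$$

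Note that $\tau_{k+1}\le\tau_k/100$ and $\tau_{k+2}\le\tau_k^2$.

Let $\pi_j$ be the identity permutation of $\{1,\dots,p\}$ for odd $j$ and the reversal for even $j$, so that $\pi_{j+1}(1)=\pi_j(p)$. For $1\le j\le N$ and $0\le\lambda\le p$, let $a^j(\lambda)\in\Re^{n-1}$ have the entries

$$a^j(\lambda)_{\pi_j(l)}:=4(l-\lambda)\,\tau_{(j-1)p+l},\qquad l=1,\dots,p,$$

and zeros elsewhere. This vector is affine in $\lambda$, and $\|a^j(\lambda)\|_1\le5p\tau_1\le1/10$.

Write $x=(u,t)\in\Re^{n-1}\times\Re$, and put $c_\circ(x):=\frac12\|x\|^2-t$ and $\delta_j:=\tau_{jp}^2$. We start from the problem

$$\begin{array}{lll}\text{minimize}&\frac12\|x\|^2+t\\ \text{subject to}&c_\circ(x)\le0,\\ &c_\circ(x)+u_l\le0,&l=1,\dots,p,\\ &c_\circ(x)+a^j(\lambda)^Tu-\delta_j\le0,\quad&j=1,\dots,N,\ \lambda\in\{0,p\}.\end{array} \tag{4.1}$$

The first constraint is repeated if necessary to make $m$ constraints. We refer to those in the last line by the labels $(j,\lambda)$.

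The intended iterates are $x^k:=(u^k,t_k)$ with $t_k:=1-\sqrt{1-\|u^k\|^2}$, so that $c_\circ(x^k)=0$. For $k=0$ and $k>K$, let $u^k:=(-\tau_k,0,\dots,0)$. For $1\le k\le K$, write $k=(j-1)p+i$ with $1\le i\le p$, and let

$$u^k:=-\tfrac14[a^j(i-1)]_+.$$

The entry of this vector in position $\pi_j(i)$ is $-\tau_k$. Its other nonzero entries are in positions $\pi_j(l)$ with $l>i$, and their absolute values sum to at most $3\tau_{k+1}$. Hence, for all $k$,

$$\|u^k\|_1\le2\tau_k,\qquad\tau_k\le\|x^k\|\le2\tau_k. \tag{4.2}$$

Put $\omega_k:=(1+t_k)/(1-t_k)\in[1,2]$.

Fix a smooth $\phi:\Re\to\Re$ that equals 1 near 0 and vanishes on $[\frac15,\infty)$. Let $\phi_k(x):=\phi(\|x-x^k\|^2/\tau_k^2)$. By (4.2), these functions have disjoint supports, none containing the origin. We modify (4.1) as follows.

- For each $k=(j-1)p+i\le K$, each $j'\ge j$ and each $\lambda\in\{0,p\}$, add $\big(\delta_{j'}-a^{j'}(\lambda)^Tu^k\big)\phi_{k-1}(x)$ to constraint $(j',\lambda)$.
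- For each $k>K$, add $-(1+\omega_k)(u^k)^T(u-u^{k-1})\,\phi_{k-1}(x)$ to the objective.

**Lemma 4.1** *If $\tau_0$ is below an absolute constant, then all functions in the modified problem are strongly convex, $(0,1)$ is a Slater point with margin $\frac12$, and $x^*=0$. Assumption 1 holds with $R=\eta=1$, $\rho=3$, $\mu=\frac12$, $M=6$ and an absolute constant $L$.*

**Proof.** Let $k=(j-1)p+i\le K$ and $j'\ge j$. On the support of $u^k$, the entries of $a^{j'}(\lambda)$ have absolute value at most $4p\tau_k$. Also $\delta_{j'}\le\tau_k^2$. So the coefficient of $\phi_{k-1}$ has absolute value at most $9p\tau_k^2\le\tau_{k-1}^3$. For $k>K$, we have $(1+\omega_k)\|u^k\|\le3\tau_{k-1}^2$.

In both cases the added term has derivatives of order $l$ bounded by $O(\tau_{k-1}^{3-l})$, for $0\le l\le3$. The series added to the objective thus converges in $C^2$. Since the supports are disjoint, all Hessians are Lipschitz with an absolute constant, and they lie between $\frac12I$ and $2I$ for small $\tau_0$.

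The modifications change no value or gradient at the origin or at $(0,1)$. The origin is a KKT point, with multiplier 1 on $c_\circ$. The row of $Av-b$ belonging to $t$ equals $1-\|v\|_1$, so $\|v\|_1\le2$ on $V$. The remaining claims follow. □

**Lemma 4.2** *For $\tau_0$ as in Lemma 4.1, the SQCQP method started at $x^0$ generates the sequence $\{x^k\}$ defined above.*

**Proof.** Near $x^{k-1}$ each function of the problem coincides with a quadratic, obtained by setting $\phi_{k-1}=1$ and all other $\phi_l=0$. These quadratics are the Taylor models, so it suffices to check their KKT conditions at $x^k$. The constraint $c_\circ$ is active there. The constraint $c_\circ+u_l$ is satisfied because $u^k\le0$, and is active when $u_l^k=0$.

*Case $k=(j-1)p+i\le K$.* By construction, the models of the constraints $(j',\lambda)$ with $j'\ge j$ are active at $x^k$. Those with $j'<j$ are unmodified, and we must show that $a^{j'}(\lambda)^Tu^k\le\delta_{j'}$.

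For $\lambda=0$ this holds because $a^{j'}(0)\ge0$. Let $\lambda=p$. If $k\ge j'p+2$, the left side is at most $2\tau_k/10\le\tau_{j'p+2}\le\delta_{j'}$. If $k=j'p+1$, the entry $-\tau_k$ of $u^k$ is in position $\pi_{j'+1}(1)=\pi_{j'}(p)$, where $a^{j'}(p)$ vanishes. The left side is then at most $3\tau_{k+1}/10\le\delta_{j'}$.

The objective model has gradient $(u^k,1+t_k)$. The $l$th constraint model has gradient $(u^k+n_l,\,t_k-1)$, where $n_l$ is the coefficient of $u$ in (4.1). Stationarity therefore means

$$\sum_lv_l=\omega_k,\qquad\sum_lv_ln_l=-(1+\omega_k)u^k. \tag{4.3}$$

Put $\kappa:=(1+\omega_k)/4$. Give constraints $(j,0)$ and $(j,p)$ the multipliers $\kappa(1-\frac{i-1}p)$ and $\kappa\frac{i-1}p$. Give the constraints $c_\circ+u_l$ the entries of $\kappa[-a^j(i-1)]_+$, which are positive only where $u_l^k=0$. Then

$$\sum_lv_ln_l=\kappa[a^j(i-1)]_+=-(1+\omega_k)u^k.$$

These multipliers sum to at most $2\kappa\le\omega_k$. Assigning the remainder to $c_\circ$ gives (4.3).

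*Case $k>K$.* All constraint models are unmodified, and $a^j(\lambda)^Tu^k\le\tau_k\le\tau_K^2\le\delta_j$. The objective model has gradient $(-\omega_ku^k,1+t_k)=-\omega_k\nabla c_\circ(x^k)$. So $x^k$ is again a KKT point. □

**Theorem 4.1** *For all $n\ge2$, $m\ge4$ and $\tau_0>0$ below an absolute constant, there are a problem (2.1) with the properties in Lemma 4.1, a starting point with $\tau_0\le e_0\le2\tau_0$, and an integer $K\ge mr/30$ such that the SQCQP iterates satisfy*

$$e_{k+1}\ge\frac{e_k^{3/2}}{34r},\qquad k=0,\dots,K-1.$$

*All $K$ of these iterations are slow if $e_0<(34rC)^{-2}$. Moreover, for all small enough $\varepsilon>0$, the inequality $e_k\le\varepsilon$ implies*

$$k\ge\log_2\log_2(1/\varepsilon)+\frac{mr}{75}-\log_2\log_2\frac{144r^2}{\tau_0}.$$

**Proof.** For $k<K$, Lemma 4.2 and (4.2) give $e_{k+1}\ge\tau_k^{3/2}/(12p)\ge e_k^{3/2}/(34p)$. This proves the first two assertions.

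The quantity $\log_2(144p^2/\tau_k)$ is multiplied by $3/2$ in each of the first $K$ steps, and $\log_2(1/\tau_k)$ doubles in each later step. Hence

$$\log_2(1/e_k)\le2^k(3/4)^K\log_2(144r^2/\tau_0),\qquad k\ge K.$$

The last assertion follows for $\varepsilon<\tau_K$, since $K\log_2(4/3)\ge mr/75$. □

## 5 A Correction Step

The SQCQP method needs no correction step to avoid the Maratos effect [5]. We show that such a step nevertheless removes the factor $r$ from the number of slow iterations.

**Assumption 2** *$\|g_i(x)\|\le M$ and $\|G_i(x)\|\le M$ for all $x\in X$ and all $i$.*

This only requires enlarging $M$. The problems of Section 4 satisfy it with $M=6$.

**Corrected SQCQP Method (local form).**

**Step 1:** At $x=x^k$, compute the solution $d$ and a multiplier $v$ of (2.2). If $d=0$, stop, as $x$ is optimal. Otherwise put $\delta:=\|d\|$ and $\gamma:=\delta^{3/2}$.

**Step 2:** Let $\hat c_i:=c_i(x)+g_i(x)^Td+\frac12d^TG_i(x)d$ and $\mathcal I:=\{i\mid\hat c_i\ge-\delta\}$. Let $J$ have the columns $g_i(x)+G_i(x)d$ for $i\in\mathcal I$. Solve

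$$\big(\gamma H(x,v)+JJ^T\big)h=-J\hat c_{\mathcal I}. \tag{5.1}$$

**Step 3:** Set $x^{k+1}:=x+d+h$ if $\|h\|\le\delta^{7/5}$, and $x^{k+1}:=x+d$ otherwise.

For small $e$, (2.5) gives $e/2\le\delta\le2e$, and the new error is at most $\sqrt Ce^{3/2}+(2e)^{7/5}$. So (2.7) remains valid.

Let $D$ be the matrix with columns $g_1(x^*),\dots,g_m(x^*)$, and let $\mathcal I(e):=\{i\mid c_i(x^*)\ge-e\}$. The next lemma is an analogue of Lemma 3.2 that involves only one submatrix.

**Lemma 5.1** *Let $e>0$ be sufficiently small, with $e\le m^{-8}$. Suppose that*

(i) *no $|c_i(x^*)|$ lies in $(e^3,e^{1/2})$;*

(ii) *no singular value of $D_{\mathcal I(e)}$ lies in $(e^3,e^{1/8})$.*

*Then Step 3 accepts $h$, and $\|y+h\|\le Ce^2$.*

**Proof.** We have $\hat c_i=q_i(y)$, and the columns of $J$ are the vectors $\nabla q_i(y)$. By (2.3), (2.5) and Assumption 2,

$$\nabla q_i(y)=g_i(x^*)+O(e^{3/2}),\qquad\hat c_i=c_i(x^*)+\nabla q_i(y)^Ty+O(e^3).$$

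In particular $\hat c_i=c_i(x^*)+O(e^{3/2})$. So (i) implies that $\mathcal I=\mathcal I(e)$ and that $|c_i(x^*)|\le e^3$ for $i\in\mathcal I$. Therefore

$$\|J-D_{\mathcal I}\|=O(\sqrt m\,e^{3/2}),\qquad\hat c_{\mathcal I}=J^Ty+\zeta,\quad\|\zeta\|=O(\sqrt m\,e^3).$$

Fix $v^*\in V^*$. By complementarity, $v$ and $v^*$ vanish outside $\mathcal I$. By (2.5), $D(v-v^*)=g(x^*)+Dv=O(e^{3/2})$. Let $u$ be the orthogonal projection of $(v-v^*)_{\mathcal I}$ onto the span of the right singular vectors of $D_{\mathcal I}$ with singular values at least $e^{1/8}$. By (ii),

$$\|u\|=O(e^{11/8}),\qquad\|D(v-v^*)-D_{\mathcal I}u\|\le2\rho e^3.$$

Write $H:=H(x,v)$. Then (2.3) and (2.6) give

$$-Hy=Ju+\xi,\qquad\|\xi\|\le\tfrac12\rho Le^2+O(\sqrt m\,e^{23/8}).$$

By (5.1), the vector $z:=y+h$ satisfies

$$(\gamma H+JJ^T)z=-\gamma\xi-J(\gamma u+\zeta).$$

Multiplying by $z^T$ and absorbing $\|J^Tz\|^2$ yields $\gamma\mu\|z\|^2\le\gamma\|\xi\|\|z\|+\frac14\|\gamma u+\zeta\|^2$. Hence

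$$\|z\|\le\frac{\|\xi\|}\mu+\frac{\|\gamma u+\zeta\|}{2\sqrt{\gamma\mu}}\le\tfrac12Ce^2+O(\sqrt m\,e^{17/8}).$$

Since $\sqrt m\le e^{-1/16}$, this is at most $Ce^2$ for small $e$. Finally, $\|h\|\le\|y\|+\|z\|=O(e^{3/2})$, so $h$ is accepted. □

**Theorem 5.1** *Let Assumptions 1 and 2 hold. If $e_0$ is below a threshold depending only on $R,\eta,L,\rho,\mu,M$, then the corrected method is well defined and satisfies $e_{k+1}\le e_k^{4/3}$ at every iteration. It satisfies $e_{k+1}\le Ce_k^2$ at all but at most $22m+14$ iterations.*

**Proof.** We count the indices at which a hypothesis of Lemma 5.1 fails. By (2.7), $e_k>m^{-8}$ implies $(4/3)^k<4\log_2m$, which holds for at most $3m+2$ indices. Since $(4/3)^7>6$, a given number lies in at most seven of the intervals $(e_k^3,e_k^{1/2})$. So (i) fails at most $7m$ times.

Let $\nu_k$ be the largest dimension of a subspace of vectors $u$ supported in $\mathcal I(e_k)$ on which $\|Du\|\le e_k^3\|u\|$. Then $0\le\nu_k\le m$, and $\nu_k$ is nonincreasing in $k$.

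Suppose that (ii) fails at some $k\ge12$. By the Courant–Fischer theorem, $\|Du\|\le e_k^{1/8}\|u\|$ on a subspace of dimension $\nu_k+1$ supported in $\mathcal I(e_k)\subseteq\mathcal I(e_{k-12})$. Since $(4/3)^{12}>24$, we have $e_k^{1/8}\le e_{k-12}^3$. Hence $\nu_{k-12}>\nu_k$. This can occur at most $m$ times in each residue class modulo 12, so (ii) fails at most $12m+12$ times. Adding the three counts completes the proof. □

## 6 Conclusion

Under Assumption 1, the Hoffman constant can affect when the SQCQP method is slow, but the number of slow iterations near the solution has a bound that does not involve it. For $n\ge2$ and $m\ge4$, the worst case lies between $\Omega(mr)$ and $O(mr\log2r)$. Under Assumption 2, a least-squares correction reduces it to $O(m)$.

We do not know whether the logarithm, which enters through Lemma 3.3, is necessary, or whether some other correction has $o(m)$ slow iterations. The corrected method has been analyzed only locally. All results assume exact solution of the subproblems, and the examples of Section 4 involve scales far below ordinary machine precision.
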